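# The Cost of Outstanding Feedback in Non-Convex Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic non-convex optimization when up to $p$ gradient responses are outstanding and arrival times may depend on the samples. After one complete initial batch, the server issues a two-point task with a fresh sample in every round. Let $\kappa=1+\sigma/\epsilon$, where $\sigma^2$ bounds the variance and $\epsilon^2$ is the target expected squared gradient norm. Jiang, Yu, and Li obtained the oracle complexity $O(\kappa^2+p\kappa L\Delta_f\epsilon^{-2})$ under average smoothness. For small $\epsilon$ and unrestricted dimension, we prove that the optimal complexity is $\Theta((\kappa+p\kappa^{2/q})L\Delta_f\epsilon^{-2})$ when the sampled gradients are $L$-Lipschitz in $q$th mean, $2\le q\le\infty$. Thus their bound is optimal under average smoothness, while individual smoothness makes the cost of $p$ additive. We next analyze their unchanged method when arrival times are fixed before sampling. We improve its factor $\kappa\sqrt p+p$ to $\kappa+p+(p\kappa)^{2/3}$ and show that, for small $\epsilon$, no choice of its constant parameters does better.

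## 1 Introduction

This paper determines how much outstanding feedback slows down variance reduction. Without delays, recursive estimators such as SPIDER and STORM reach gradient norm $\epsilon$ with about $\epsilon^{-3}$ evaluations [Fang et al., 2018; Cutkosky and Orabona, 2019]. If delays do not depend on the samples, a method can discard or down-weight late responses [Cohen et al., 2021; Koloskova et al., 2022; Tovmasyan et al., 2026]. Otherwise, doing so creates bias. Ordered momentum instead weights each response by its generation time [Shi et al., 2024; Dahan et al., 2026].

Jiang et al. [2026] apply ordered weights to STORM and allow $p\ge1$ outstanding responses of arbitrary age. Write
$$\kappa=1+\frac{\sigma}{\epsilon},\qquad N=\frac{L\Delta_f}{\epsilon^2},$$
where $\sigma^2$ bounds the variance, $L$ is the smoothness constant, and $\Delta_f$ bounds the initial gap. After an initial batch of size $O(\kappa^2)$, their method uses $O(Np\kappa)$ evaluations (their Corollary 5). This becomes $O(N(\kappa\sqrt p+p))$ if each arrival time is fixed before its sample is drawn (their Theorem 6). Both bounds keep the delay-free order only for constant $p$. We show how far each can be improved.

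We first consider sample-dependent arrivals. If the sampled gradients are Lipschitz in $q$th mean, a new method has complexity
$$O\!\left(\kappa^2+N\bigl(\kappa+p\kappa^{2/q}\bigr)\right).$$
We prove a matching lower bound for small $\epsilon$ and unrestricted dimension. It covers all randomized algorithms that issue one task with a fresh sample per round. Under average smoothness ($q=2$), the product $p\kappa$ is therefore unavoidable. Under individual smoothness ($q=\infty$), it becomes $\kappa+p$, so $O(\kappa)$ outstanding responses leave the order unchanged. To our knowledge, the previous best factor in this case was also $p\kappa$.

We next return to the method of Jiang et al. under the assumptions of their Theorem 6. With a larger learning rate, it attains
$$O\!\left(\kappa^2+N\bigl(\kappa+p+(p\kappa)^{2/3}\bigr)\right).$$
For small $\epsilon$, no constant parameters improve this order. The exponent $2/3$ comes from a noiseless one-dimensional example in which missing corrections repeatedly carry the iterate uphill.

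## 2 Problem Setting

We minimize $f(x)=\mathbb E_\xi[f(x;\xi)]$ over $\mathbb R^d$, starting from $x_0=0$. The output $\hat x$ must satisfy
$$\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2.\tag{1}$$

**Assumption 1 (Initial gap).** We have $f(x_0)-\inf f\le\Delta_f$, where $\Delta_f>0$.

**Assumption 2 (Oracle of order $q$).** The gradient $\nabla f(x;\xi)$ has mean $\nabla f(x)$ and satisfies $\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$. For a given $q\in[2,\infty]$ and all $x,y$,
$$\bigl(\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^q\bigr)^{1/q}\le L\|x-y\|.\tag{2}$$

For $q=\infty$, the left side of (2) is an essential supremum and $1/q=0$. This case holds under *individual smoothness*, meaning that every $f(\cdot\,;\xi)$ is $L$-smooth. The case $q=2$ is *average smoothness*. In all cases, $f$ is $L$-smooth.

### 2.1 Tasks and outstanding responses

We use the protocol of Jiang et al. [2026, Section 6.3]. The server first receives a complete batch $\nabla f(x_0;\xi_{0,k})$, $k=1,\dots,B$. In each round $t=0,\dots,T-1$, it must issue one task consisting of two points. A sample $\xi_t$, independent of the past, is then drawn. The response contains the two sampled gradients and becomes available at the start of round $A_t\in\{t+1,t+2,\dots\}\cup\{\infty\}$.

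Arrival decisions may use all samples drawn so far. We require only that, for a known integer $p\ge1$,
$$\mathcal M_t=\{j<t:A_j>t\}\quad\text{has at most $p$ elements for every }t.\tag{3}$$
The server observes responses and their generation and arrival times. It cannot inspect or reuse a sample, and it cannot wait without issuing tasks. The oracle complexity is $B+2T$.

We write $g_t=\nabla f(x_t)$, and $\mathbb E_j$ denotes expectation given everything determined before $\xi_j$ is drawn. For a random sequence $X=(X_t)$, let
$$|X|=\Bigl(\frac1T\sum_{t<T}\mathbb E\|X_t\|^2\Bigr)^{1/2}.$$

### 2.2 The ordered method

We call Algorithm 1 of Jiang et al. the *ordered method*. Its parameters are $\eta>0$, $0<\alpha<1$, $B$, and $T$. It takes $v_0$ to be the initial batch average and uses
$$\begin{aligned}
x_{t+1}&=x_t-\eta v_t,\qquad \delta_t=\nabla f(x_{t+1};\xi_t)-(1-\alpha)\nabla f(x_t;\xi_t),\\
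v_t&=(1-\alpha)^tv_0+\sum_{j<t:\,A_j\le t}(1-\alpha)^{t-j-1}\delta_j.
\end{aligned}\tag{4}$$
Its output is uniform on $x_0,\dots,x_{T-1}$. For this method, (1) means $|g|\le\epsilon$.

## 3 Variance Reduction with Clipped Decay

A correction in (4) contains the term $\alpha\nabla f(x_t;\xi_t)$, and the schedule can withhold the $p$ largest such terms. Decreasing $\alpha$ limits their effect, but lets the noise in every gradient difference accumulate for longer. We therefore slow the decay only for large samples.

### 3.1 The proposed method

For $0<\alpha,\beta<1$ and $\lambda>0$, define
$$\phi(s)=s-\min\Bigl\{\alpha,\frac{\lambda}{\|s\|}\Bigr\}s,\qquad \Phi_a=(1-\beta)^a\phi^a,\tag{5}$$
where $\phi(0)=0$ and $\phi^a$ is the $a$-fold composition. Task $j$ returns $s_j=\nabla f(x_j;\xi_j)$ and $s_j^+=\nabla f(x_{j+1};\xi_j)$. Its correction at age $a\ge0$ and the estimator are
$$\delta_{j,a}=\Phi_a(s_j^+)-\Phi_{a+1}(s_j),\qquad
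v_t=\frac1B\sum_{k=1}^B\Phi_t\bigl(\nabla f(x_0;\xi_{0,k})\bigr)+\sum_{j<t:\,A_j\le t}\delta_{j,t-j-1}.\tag{6}$$
Setting $\lambda=\infty$ and $\beta=0$ recovers the estimator in (4).

**Algorithm 1: Recursive momentum with clipped decay**

1. Obtain the initial batch.
2. For $t=0,\dots,T-1$:
   - Form $v_t$ by (6).
   - Set $x_{t+1}=x_t-\eta v_t/\|v_t\|$, with no move if $v_t=0$.
   - Issue a task at $(x_t,x_{t+1})$.
3. Choose $R$ uniformly among the $T/2$ rounds with the smallest $\|v_t\|$, and return $x_R$.

Clipping has been combined with recursive momentum for heavy-tailed noise [Liu et al., 2023], where it introduces a bias. In (6), the part of a sample that has not decayed is retained, in the spirit of error feedback [Khirirat et al., 2023]. As a result, the conditional means of the corrections still telescope exactly.

### 3.2 Convergence guarantee

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (3) hold. For any $\epsilon>0$, let $\epsilon_0=\epsilon/1000$ and choose*
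$$\alpha=\frac1{(1000\kappa)^2},\quad \beta=\frac\alpha p,\quad \lambda=\frac{\epsilon_0}p,\quad
\eta=\frac{\epsilon_0}{L(\alpha^{-1/2}+p\alpha^{-1/q})},\quad
B=\Bigl\lceil\frac1\alpha\Bigr\rceil,\quad T=2\Bigl\lceil\frac{\Delta_f}{\eta\epsilon_0}\Bigr\rceil.$$
*Then Algorithm 1 satisfies (1) with oracle complexity*
$$O\!\left(\kappa^2+N\bigl(\kappa+p\kappa^{2/q}\bigr)\right).\tag{7}$$
*The implied constant is absolute.*

*Remark (Storage).* The map $\phi$ is linear on the ball of radius $\lambda/\alpha$. Responses whose vectors have decayed into this ball can be merged into one running sum. The others are stored separately, so the method may use more memory than the ordered method.

### 3.3 Estimation error

Put $h=L\eta$. The parameters satisfy
$$\sqrt\alpha\,\sigma\le\epsilon_0,\qquad h\alpha^{-1/2}\le\epsilon_0,\qquad ph\alpha^{-1/q}\le\epsilon_0,\qquad h\le\lambda\le\epsilon_0.\tag{8}$$
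Let $D_j=\|s_j^+-s_j\|$, $Z_j=\|s_j-g_j\|$, and $Z_j^+=\|s_j^+-g_{j+1}\|$. Under $\mathbb E_j$, the $L^q$ norm of $D_j$ is at most $h$, and the $L^2$ norms of $Z_j$ and $Z_j^+$ are at most $\sigma$. We split each correction as
$$\delta_{j,a}=(1-\beta)^a\Bigl(\bigl[\phi^a(s_j^+)-\phi^a(s_j)\bigr]+\bigl[\phi^a(s_j)-\phi^{a+1}(s_j)\bigr]+\beta\phi^{a+1}(s_j)\Bigr).\tag{9}$$

**Lemma 1.** *The map $\phi$ is 1-Lipschitz, and $\|s-\phi(s)\|\le\lambda$. Moreover,*
$$\sum_{a\ge0}\|\phi^a(s')-\phi^a(s)\|^2\le\|s'-s\|^2\Bigl(\frac{\max\{\|s\|,\|s'\|\}}\lambda+\frac1\alpha\Bigr),$$
$$\sum_{a\ge0}\|\phi^a(s)-\phi^{a+1}(s)\|^2\le\min\{\lambda\|s\|,\alpha\|s\|^2\}.$$

*Proof.* Let $\Pi$ be the projection onto the ball of radius $\lambda/\alpha$. Then $\phi=I-\alpha\Pi=(1-\alpha)I+\alpha(I-\Pi)$, and $I-\Pi$ is 1-Lipschitz. This gives the first two claims.

Outside the ball, $\phi$ decreases the norm by $\lambda$. Hence both trajectories are in the ball after at most $\max\{\|s\|,\|s'\|\}/\lambda$ steps. Their difference then contracts by $1-\alpha$ per step, which bounds the first sum. In the second sum, the step lengths add up to $\|s\|$, and each is at most $\min\{\lambda,\alpha\|s\|\}$. ∎

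Following Jiang et al., we separate sampling error from missing feedback. Let $u_t$ be (6) with all $j<t$ included. Put $e_t=u_t-g_t$ and $\Gamma=T^{-1}\sum_{t<T}\|g_t\|$.

**Lemma 2.** *Under the conditions of Theorem 1, $|e|^2\le28\epsilon_0^2+9\epsilon_0\,\mathbb E\Gamma$.*

*Proof.* Let $m_a(x)=\mathbb E_\xi\Phi_a(\nabla f(x;\xi))$, so that $m_0=\nabla f$. Then
$$\sum_{j<t}\mathbb E_j\delta_{j,t-j-1}=\sum_{j<t}\bigl(m_{t-j-1}(x_{j+1})-m_{t-j}(x_j)\bigr)=g_t-m_t(x_0).$$
Thus, for fixed $t$, the error $e_t$ is the centered initial term plus the martingale differences $\delta_{j,t-j-1}-\mathbb E_j\delta_{j,t-j-1}$. A 1-Lipschitz image of a sampled gradient has variance at most $\sigma^2$. Orthogonality and a change in the order of summation give
$$|e|^2\le\frac{\sigma^2}B+\frac1T\sum_{j<T}\mathbb E\sum_{a\ge0}\mathbb E_j\|\delta_{j,a}-\mathbb E_j\delta_{j,a}\|^2.\tag{10}$$
We bound the conditional variances of the three parts of (9), summed over $a$.

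For the first part, we have $\max\{\|s_j\|,\|s_j^+\|\}\le\|g_j\|+h+Z_j+Z_j^+$ and $\sum_a(1-\beta)^{2a}\le1/\beta$. By Lemma 1, its squared norms sum to at most
$$D_j^2\Bigl(Y+\frac{\|g_j\|}\lambda+1+\frac1\alpha\Bigr),\qquad Y=\min\Bigl\{\frac1\beta,\frac{Z_j+Z_j^+}\lambda\Bigr\}.$$
Here $Y\le p/\alpha$ and $\mathbb E_jY\le2\sigma/\lambda\le2p\alpha^{-1/2}$. Hölder's inequality with exponents $q/2$ and $q/(q-2)$, followed by interpolation between these two bounds, gives
$$\mathbb E_j[D_j^2Y]\le h^2(2p\alpha^{-1/2})^{1-2/q}(p/\alpha)^{2/q}\le2(h\alpha^{-1/2})(ph\alpha^{-1/q})\le2\epsilon_0^2.$$
By (8), the first part contributes at most $4\epsilon_0^2+\epsilon_0\|g_j\|$.

For the second part, use $\|s_j\|\le2\max\{\|g_j\|,Z_j\}$ in Lemma 1. Its contribution is at most
$$2\lambda\|g_j\|+4\alpha\mathbb E_jZ_j^2\le2\epsilon_0\|g_j\|+4\epsilon_0^2.$$
The variances of the third part sum to at most $\sum_a\beta^2(1-\beta)^{2a}\sigma^2\le\beta\sigma^2\le\epsilon_0^2$.

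The inner sum in (10) is therefore at most $3(9\epsilon_0^2+3\epsilon_0\|g_j\|)$. Finally, $\sigma^2/B\le\epsilon_0^2$. ∎

**Lemma 3.** *Under the conditions of Theorem 1, $\|u_t-v_t\|\le X_t+\alpha\|g_t\|$ for a nonnegative sequence with $|X|\le4\epsilon_0$.*

*Proof.* Fix $t$ and write $w_j=(1-\beta)^{t-j-1}$. By (9) and Lemma 1,
$$\|\delta_{j,t-j-1}\|\le w_j\bigl(D_j+\lambda+\beta Z_j+\beta\|g_j\|\bigr).$$
We have $\|g_j\|\le\|g_t\|+h(t-j)$. Also, $(t-j)\beta w_j\le1$, since it is a binomial probability. Using (3) and $p\beta=\alpha$, we may take
$$X_t=\sum_{j\in\mathcal M_t}w_jD_j+\beta\sum_{j\in\mathcal M_t}w_jZ_j+p\lambda+ph.$$
On every execution, the first sum is at most $p^{1-1/q}(\sum_{j<t}w_j^qD_j^q)^{1/q}$, read as $p\max_jw_jD_j$ when $q=\infty$. Its $L^q$ norm, and hence its $L^2$ norm, is at most
$$p^{1-1/q}h\beta^{-1/q}=ph\alpha^{-1/q}\le\epsilon_0.$$
The same argument with exponent two bounds the $L^2$ norm of the second term by $\sigma\sqrt{p\beta}\le\epsilon_0$. Each of the last two terms is at most $\epsilon_0$. ∎

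### 3.4 Proof of Theorem 1

Let $r_t=\|e_t\|+X_t$ and $S=(T^{-1}\sum_{t<T}r_t^2)^{1/2}$. Then $\mathbb ES^2=|r|^2$ and
$$\|v_t-g_t\|\le r_t+\alpha\|g_t\|.\tag{11}$$
As in Cutkosky and Mehta [2020], smoothness and $\langle g_t,v_t/\|v_t\|\rangle\ge\|g_t\|-2\|v_t-g_t\|$ imply
$$f(x_{t+1})\le f(x_t)-\eta\|g_t\|+2\eta\|v_t-g_t\|+\frac{\eta h}2.$$
This also holds when $v_t=0$. Summing and applying (11) yields
$$(1-2\alpha)\Gamma\le\frac{\Delta_f}{\eta T}+\frac h2+2S\le\epsilon_0+2S,
\qquad\text{so}\qquad (1+\alpha)\Gamma\le\frac32\epsilon_0+3S.\tag{12}$$
The steps have bounded length, so $\mathbb E\Gamma$ is finite. Lemmas 2 and 3 give
$$|r|^2\le88\epsilon_0^2+18\epsilon_0\mathbb E\Gamma\le124\epsilon_0^2+54\epsilon_0|r|.$$
Hence $|r|\le57\epsilon_0$.

By (11) and (12), the average of $\|v_t\|$ is at most $\frac32\epsilon_0+4S$. The output rule therefore ensures $\|v_R\|\le3\epsilon_0+8S$ and $\mathbb Er_R^2\le2|r|^2$. Since $(1-\alpha)\|g_R\|\le\|v_R\|+r_R$,
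$$\bigl(\mathbb E\|g_R\|^2\bigr)^{1/2}\le\frac{3\epsilon_0+(8+\sqrt2)|r|}{1-\alpha}\le\frac{540\epsilon_0}{1-\alpha}\le\epsilon.$$
Counting $B+2T$ evaluations, with $\alpha^{-1/q}\le1000\kappa^{2/q}$, proves (7). ∎

## 4 A Lower Bound for All Algorithms

We now allow any randomized algorithm in the protocol of Section 2.1. Its query points and output are unrestricted, and its initial batch may have any finite size. The number of rounds $T$ depends only on $L,\Delta_f,\sigma,\epsilon,p,q$.

### 4.1 Complexity bound

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\sigma\ge C\epsilon$ and $N\ge C\kappa$. If $q<\infty$, suppose also that $N\ge C\kappa^{2-2/q}$. An algorithm that satisfies (1) in every dimension, for all instances obeying Assumptions 1 and 2 and all schedules obeying (3), must use*
$$T\ge cN\bigl(\kappa+p\kappa^{2/q}\bigr).$$
*For $q=\infty$, this holds even if the instances are individually smooth and the schedules are fixed in advance.*

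For fixed $q$ and positive $L,\Delta_f,\sigma$, the conditions hold for all sufficiently small $\epsilon$. They imply $\kappa^2=O(N\kappa)$, so Theorems 1 and 2 match.

The construction combines the chain and radial map of Carmon et al. [2020], the rare informative samples of Arjevani et al. [2023], and the weakly biased signs of Peng et al. [2026]. In particular, the delay-free term $N\kappa$ adapts the finite-sum argument of Peng et al. to fresh samples. Bounding progress by the depth of the feedback follows Woodworth et al. [2018]. The term $Np\kappa^{2/q}$ arises because our schedule withholds only informative responses.

### 4.2 The hard instance

Write $x=(x^1,\dots,x^K)$ with $x^j\in\mathbb R^m$, and fix unit vectors $\theta_1,\dots,\theta_K\in\mathbb R^m$. Fix a nondecreasing $C^\infty$ function $\psi$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. Define
$$\pi(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad y_j=\langle\theta_j,\pi(x^j)\rangle,\qquad a_j=\psi(4y_j-2),\qquad b_j=\psi(4y_j-1).$$
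Set $a_0=1$ and $H_j=a_{j-1}\psi(1-\sum_{l\ge j}b_l^2)$. A sample is a tuple $\xi=(z_1,\dots,z_K)$ with $\mathbb Ez_j=\theta_j$. Let
$$F(x)=\frac{\|x\|^2}{10}-\sum_{j=1}^Ka_{j-1}(1+y_j),\qquad
F(x;\xi)=F(x)-\sum_{j=1}^KH_j\langle z_j-\theta_j,\pi(x^j)\rangle.\tag{13}$$
Let $F^j(x;\xi)$ be the same expression with $a_l=b_l=0$ for all $l\ge j$.

**Lemma 4.** *Put $\omega=\max_j\|z_j-\theta_j\|$. There are absolute constants $c_0,C_0>0$ such that:*

1. *$F(0)-\inf F\le2K$, and $\|\nabla F(x)\|\ge c_0$ whenever $y_K<3/4$.*
2. *$\|\nabla F(x;\xi)-\nabla F(x)\|\le C_0\omega$ and $\|\nabla^2F(x;\xi)\|\le C_0(1+\omega)$.*
3. *For $j\le K$, the function $F^j(\cdot\,;\xi)$ depends only on $\theta_1,\dots,\theta_{j-1}$ and $z_1,\dots,z_j$. It equals $F(\cdot\,;\xi)$ on the open set where $y_l<1/4$ for all $l\ge j$.*

*Proof.* For the first claim, $F(0)=-1$ and $F\ge-2K$. Let $j$ be the first index with $y_j<3/4$, so that $a_{j-1}=1$. Put $z=x^j$ and $J=\nabla\pi(z)$. The gradient in block $j$ is
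$$z/5-AJ\theta_j\qquad\text{for some }A\in[1,\,1+8\|\psi'\|_\infty].$$
This expression has no zero with $y_j\le3/4$. Indeed, $J$ is invertible and $Jz=(1+\|z\|^2)^{-3/2}z$. At a zero, $z$ would be a positive multiple of $\theta_j$, and we would have
$$A=\frac{\|z\|(1+\|z\|^2)^{3/2}}5=\frac{y_j}{5(1-y_j^2)^2}<1.$$
By rotation, it suffices to consider $z\in\mathbb R^2$ and a fixed $\theta_j$. The norm of the expression tends to infinity with $\|z\|$, uniformly in $A$. Compactness now gives an absolute lower bound $c_0>0$.

For the second claim, the first two derivatives of $\pi$ are bounded independently of $m$. Each block occurs in at most two summands of the chain, so $\nabla^2F$ is bounded independently of $K$.

Where $\sum_{l\ge j}b_l^2\le1$, this sum has a bounded gradient and a bounded block-diagonal Hessian. Elsewhere $H_j=0$. Thus the first two derivatives of $H_j$ are bounded, and they vanish wherever $H_j$ does. If $H_i\ne0$ and $j<i$, then $b_{i-1}=1$ and $H_j=0$. At most one noise term in (13) is therefore active at each point. This gives both bounds.

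For the third claim, setting $a_l=b_l=0$ for $l\ge j$ removes all summands with index above $j$ and gives $H_j=a_{j-1}$. The two summands with index $j$ combine to $-a_{j-1}(1+\langle z_j,\pi(x^j)\rangle)$, which does not contain $\theta_j$. On the stated open set, these $a_l$ and $b_l$ are already zero. ∎

### 4.3 Proof of Theorem 2

Let $\nu=2\epsilon/c_0$ and $k=\lfloor\sigma/(16C_0\nu)\rfloor$. For large $C$, we have $k\ge1$ and $k=\Theta(\kappa)$. Draw the $\theta_j$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. We use three oracles. Each comes with a phase length $W$ and a bound $\Lambda$ on the $L^q$ norm of $1+\omega$.

| Oracle | Sample | $W$ | $\Lambda$ |
|---|---|---|---|
| Dense | All coordinates of all $z_j$ are independent, take values $\pm15k/\sqrt m$, and satisfy $\mathbb Ez_j=\theta_j$ | $k^2$ | $17k$ |
| Sparse (used for $q<\infty$) | $z_j=2k^2\chi\theta_j$ for all $j$, with $\chi\sim\mathrm{Bernoulli}(1/(2k^2))$ | $pk^2$ | $4k^{2-2/q}$ |
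| Exact (used for $q=\infty$) | $z_j=\theta_j$, and we set $\chi=1$ | $p$ | $1$ |

In each case $\mathbb E\omega^2\le(16k)^2$. Define
$$f(x;\xi)=\nu\ell\,F(x/\ell;\xi),\qquad \ell=\frac{C_0\nu\Lambda}L,\qquad K=\Bigl\lfloor\frac{\Delta_f}{2\nu\ell}\Bigr\rfloor=\Bigl\lfloor\frac{c_0^2N}{8C_0\Lambda}\Bigr\rfloor.$$
Lemma 4 verifies Assumptions 1 and 2. The dense and exact instances are individually smooth. For large $C$, we have $K\ge8$. We show that (1) fails if $T\le KW/4$.

**The schedule.** Divide the rounds into phases of length $W$. For the dense oracle, set $A_t=t+1$. For the other two, the first $p$ tasks with $\chi=1$ in each phase return at the start of the next phase. All remaining tasks have $A_t=t+1$. These schedules satisfy (3), and the dense and exact schedules are deterministic.

Call a task an *overflow* if it has $\chi=1$ and is not among the first $p$ such tasks in its phase. Overflows occur only for the sparse oracle. Let $O_t$ count those before round $t$, and define the level
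$$j_t=2+\lfloor t/W\rfloor+O_t.$$
If a task $i$ with $\chi=1$ has returned by round $t$, then $j_i<j_t$.

In a sparse phase, the number $U$ of tasks with $\chi=1$ has mean $p/2$ and variance at most $p/2$. Since $(U-p)_+\le(U-p/2)^2/(2p)$, the expected number of overflows in the phase is at most $1/4$. Hence $\mathbb EO_T\le(K/4+1)/4\le3K/32$. By Markov's inequality,
$$\Pr(j_T>K)\le\Pr(O_T>K/2)\le3/16.\tag{14}$$

**A truncated run.** Consider a second run with the same randomness and schedule, in which task $t$ is answered using $F^{j_t}$ in place of $F$. The initial batch is unchanged. By Lemma 4, it involves only samples of $z_1$. Regard the output as a query in round $T$. We claim that, for large $m$, with probability at least $15/16$ every query $x$ in every round $t\le T$ of this run satisfies
$$y_l(x/\ell)<1/4\qquad\text{for all }j_t\le l\le K.\tag{15}$$

For the sparse and exact oracles, condition on all the variables $\chi$ and on the algorithm's randomness. Tasks with $\chi=0$ have $z_j=0$ for all $j$, and returned tasks with $\chi=1$ have a lower level. By Lemma 4, a query in round $t$ thus depends only on $\theta_1,\dots,\theta_{j_t-1}$. For $l\ge j_t$, the value $y_l$ has mean zero and variance at most $1/m$. Each inequality in (15) fails with probability at most $16/m$.

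For the dense oracle, fix $j=j_t\le K$. Condition on the algorithm's randomness, on all directions and samples in blocks below $j$, and on the $W$ samples of $z_j$ in the current phase. This determines the query. The case $l>j$ is as above.

For $l=j$, the coordinates of $\theta_j$ remain independent under this conditioning. Let $\bar\theta$ be their vector of conditional means. Each coordinate sign is observed $W$ times with bias $1/(15k)$. One observation has relative entropy at most $(15k)^{-2}$ from a fair sign, so the mutual information between a coordinate and its observations is at most $W/(15k)^2=1/225$.

By Pinsker's inequality, $\|\bar\theta\|^2$ is therefore an average of $m$ independent $[0,1]$-valued variables with means at most $2/225<1/64$. Chebyshev's inequality gives $\|\bar\theta\|<1/8$ with probability $1-O(1/m)$. The value $y_j$ has conditional mean at most $\|\bar\theta\|$ and conditional variance at most $1/m$. Thus $y_j<1/4$ with probability $1-O(1/m)$.

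A union bound over at most $(2T+1)K$ inequalities proves the claim.

**The output.** If (15) holds, induction over the rounds and Lemma 4 show that the two runs coincide. If also $j_T\le K$, the output has $y_K<1/4$, so $\|\nabla f(\hat x)\|\ge\nu c_0=2\epsilon$. By (14), this happens with probability at least $3/4$. Averaging over the directions gives a fixed instance on which (1) fails.

Therefore $T>KW/4=\Omega(NW/\Lambda)$. The three oracles give $\Omega(N\kappa)$, $\Omega(Np\kappa^{2/q})$, and $\Omega(Np)$, respectively. Taking the larger of the two applicable bounds proves the theorem. ∎

## 5 The Ordered Method with Arrival Times Fixed Before Sampling

We now analyze the unchanged method (4) under the timing condition of Jiang et al. [2026, Assumption 5].

**Assumption 3 (Presampled arrivals).** Each $A_t$ is determined before $\xi_t$ is drawn. It may depend on earlier samples and may be infinite.

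### 5.1 Convergence guarantee and its tightness

Let $\Psi=\kappa+p+(p\kappa)^{2/3}$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold with $q=2$, together with (3). For any $\epsilon>0$, the ordered method with*
$$\alpha=\frac1{400(\kappa^2+p)},\qquad \eta=\frac1{400L\Psi},\qquad B=\lceil400\kappa^2\rceil,\qquad T=\Bigl\lceil\frac{8\Delta_f}{\eta\epsilon^2}\Bigr\rceil$$
*satisfies (1) with oracle complexity $O(\kappa^2+N\Psi)$.*

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $\sigma\ge C\epsilon$ and $N\ge C\kappa$. Suppose that the ordered method, with fixed $(\eta,\alpha,B,T)$, satisfies (1) in every dimension, for all individually $L$-smooth instances obeying Assumptions 1 and 2 and all deterministic schedules obeying (3). Then $T\ge cN\Psi$.*

Thus the ordered method keeps the delay-free order exactly when $p=O(\sqrt\kappa)$. Unlike Theorem 2, Theorem 4 concerns this particular method, including its uniform output rule.

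### 5.2 Proof of Theorem 3

The improvement rests on the slow variation of the gradient. A withheld correction is large only if the gradient or the estimation error was large when it was issued. A large gradient, however, persists for about $1/(L\eta)$ rounds, all of which contribute to descent.

Put $h=L\eta$ and $\gamma=1/20$. Since $\Psi^2\ge\kappa^2+p$ and $\Psi^3\ge p^2(\kappa^2+p)$,
$$\max\Bigl\{\frac{h^2}\alpha,\ ph,\ p\alpha\Bigr\}\le\gamma^2,\qquad \frac{p^2h^3}\alpha\le\gamma^4,\qquad \max\Bigl\{\alpha\sigma^2,\frac{\sigma^2}B\Bigr\}\le\gamma^2\epsilon^2.\tag{16}$$
Let $M=\max\{|g|,|v|\}$, which is finite by induction over the rounds. Write $w_{t,j}=(1-\alpha)^{t-j-1}$, $\bar\delta_j=g_{j+1}-(1-\alpha)g_j$, and $\zeta_j=\delta_j-\bar\delta_j$. Assumptions 2 and 3 give
$$\mathbb E_j\zeta_j=0,\qquad \mathbb E_j\|\zeta_j\|^2\le2h^2\|v_j\|^2+2\alpha^2\sigma^2,$$
where the conditioning includes $A_j$. We have $v_t=g_t+e_t-d_t-b_t$, where now
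$$e_t=(1-\alpha)^t(v_0-g_0)+\sum_{j<t}w_{t,j}\zeta_j,\qquad d_t=\sum_{j\in\mathcal M_t}w_{t,j}\zeta_j,\qquad b_t=\sum_{j\in\mathcal M_t}w_{t,j}\bar\delta_j.$$
Lemmas 1 and 2 of Jiang et al. [2026], which need no delay bound, give
$$|g|^2+(1-h)|v|^2\le\frac{2\Delta_f}{\eta T}+|v-g|^2,\qquad |e|^2\le\frac{\sigma^2}B+\frac{2h^2}\alpha|v|^2+2\alpha\sigma^2.\tag{17}$$
In particular, $|e|\le2\gamma(\epsilon+M)$.

For a vector sequence $X$, define
$$X_t^*=\max_{I\subseteq\{0,\dots,t-1\},\ \#I\le p}\Bigl(\frac1p\sum_{j\in I}w_{t,j}^2\|X_j\|^2\Bigr)^{1/2}.$$
This is a seminorm of $X$. It is at most $\max_{j<t}w_{t,j}\|X_j\|$, and $(1-\alpha)^{t-j}X_j^*\le X_t^*$ for $j\le t$. Since $\|\bar\delta_j\|\le h\|v_j\|+\alpha\|g_j\|$, Cauchy–Schwarz gives
$$\|b_t\|\le ph\,v_t^*+p\alpha\,g_t^*.\tag{18}$$
Applying (18) at each $j<t$ yields $b_t^*\le(ph\,v_t^*+p\alpha\,g_t^*)/(1-\alpha)\le(v_t^*+g_t^*)/2$. The triangle inequality for $v=g+e-d-b$ then implies
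$$v_t^*\le3g_t^*+2e_t^*+2d_t^*.\tag{19}$$
We bound the three terms on the right.

First, smoothness gives $\|g_i\|^2\le\|g_{i+1}\|^2+2h\|g_i\|\|v_i\|$. Sum from $i=j$ to $t-1$, multiply by $w_{t,j}^2$, and use $w_{t,j}\le w_{t,i}\le1$. This shows that
$$(g_t^*)^2\le\|g_t\|^2+2h\sum_{i<t}w_{t,i}^2\|g_i\|\|v_i\|.$$
Averaging gives $|g^*|^2\le(1+2h/\alpha)M^2$. By (16),
$$ph|g^*|\le2\gamma^2M,\qquad p\alpha|g^*|\le2\gamma^2M.\tag{20}$$

Second, for fixed $t\ge1$, the sequence $(w_{t,j}e_j)_{j<t}$ is a martingale with last term $e_{t-1}$. Doob's inequality gives $|e^*|\le2|e|$.

Third, whether $j\in\mathcal M_t$ is decided before $\xi_j$ is drawn. The terms of $d_t$ are therefore orthogonal, and
$$|d|^2\le2ph^2|v^*|^2+2p\alpha^2\sigma^2.$$
Extending the sum in $d_t^*$ to all $j<t$ gives $|d^*|^2\le|d|^2/(p\alpha)$. Hence
$$|d^*|\le2\gamma(|v^*|+\epsilon),\qquad |d|\le2ph|v^*|+\gamma\epsilon.$$

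Substituting into (19) yields $(1-4\gamma)|v^*|\le3|g^*|+12\gamma(\epsilon+M)$. Thus $|v^*|\le4|g^*|+\epsilon+M$, and (20) gives $ph|v^*|\le9\gamma^2(\epsilon+M)$. Together with (18),
$$|v-g|\le|e|+|d|+|b|\le(3\gamma+29\gamma^2)(\epsilon+M)\le\frac{\epsilon+M}4.$$
The first inequality in (17) now implies $M^2/2\le\epsilon^2/4+(\epsilon^2+M^2)/8$. Therefore $M\le\epsilon$. Counting $B+2T$ evaluations completes the proof. ∎

### 5.3 A one-dimensional example

In the next example, the iterate descends a short, steep slope. The schedule withholds $p$ corrections reporting that the slope has flattened. The estimator then keeps pointing forward, and the iterate regains its height along a long, gentle incline. Let $C_1=4\cdot10^6$.

**Lemma 5.** *Let $1\le p\le n$ be integers and put $\bar P=C_1n^3/p^2$. Suppose that $L\eta\ge1/n$ and $\alpha\bar P\le1/2$. There are an $L$-smooth function $f:\mathbb R\to\mathbb R$ with $f(0)-\inf f\le4\eta\epsilon^2\bar P$ and a deterministic schedule obeying (3) such that the ordered method, with exact gradients, has*
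$$\frac1T\sum_{t<T}f'(x_t)^2\ge2\epsilon^2\qquad\text{for every }T\ge1.$$

*Proof.* Let $a=2\epsilon$ and $\rho=1+1/n$. Let $k$ be the least integer with $Q:=\rho^k\ge36n/p$. Then $36\le Q\le72n/p$ and $n\le k\le nQ$. Set
$$\tau=\lceil600nQ^2\rceil,\qquad P=2k+4n+\tau\le601nQ^2\le\bar P.$$
We prescribe a scalar sequence $g_t$ of period $P$. For $0\le t\le2k$, let $g_t=-a\rho^{\min\{t,2k-t\}}$. The sequence then rises by $a/n$ per round for $2n$ rounds, stays at $a$ for $\tau$ rounds, and falls by $a/n$ per round for $2n$ rounds.

In each period, tasks $k,\dots,k+p-1$ return at the start of the next period. All other tasks have $A_t=t+1$. With these exact gradients, (4) becomes
$$v_t=g_t-b_t,\qquad b_t=\sum_{j\in\mathcal M_t}(1-\alpha)^{t-j-1}\bigl(g_{j+1}-(1-\alpha)g_j\bigr).$$
For a withheld task, $aQ/3\le|g_j|\le aQ$, because $\rho^p<3$. Since $\alpha\le1/(6n)$,
$$g_{j+1}-(1-\alpha)g_j=|g_j|\Bigl(\frac1{n+1}-\alpha\Bigr)\in\Bigl[\frac{aQ}{9n},\frac{aQ}n\Bigr].$$
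Its weight stays at least $1-\alpha P\ge1/2$ until it returns. Thus $0\le b_t\le72a$ for all $t$, and $b_t\ge paQ/(18n)\ge2a$ for $2k\le t<P$. In every round, it follows that
$$v_t\le-\max\{a,|g_t|\},\qquad |g_{t+1}-g_t|\le\frac{|v_t|}n\le L\eta|v_t|.$$
The points $x_{t+1}=x_t-\eta v_t$ therefore increase to infinity. Define $f'$ by linear interpolation of $f'(x_t)=g_t$, and set $f'=-a$ on $(-\infty,0]$. Then $f$ is $L$-smooth. By induction, the ordered method generates exactly these iterates.

We next bound the decrease of $f$ within a period. For $t<2k$, the step has length at most $73\eta|g_t|$, and $|f'|\le2|g_t|$ along it. Moreover, $\sum_{t<2k}g_t^2\le2a^2Q^2\sum_{i\ge0}\rho^{-i}\le4na^2Q^2$. Each of the $4n$ transition steps has length at most $73\eta a$, with $|f'|\le a$. The total decrease is at most
$$584\eta na^2Q^2+292\eta na^2\le\eta a^2\tau.$$
Each of the remaining $\tau$ steps has slope $a$ and length at least $\eta a$. These steps increase $f$ by at least $\eta a^2\tau$. Hence no period has a net decrease, and $f\ge f(0)-\eta a^2\tau\ge f(0)-4\eta\epsilon^2\bar P$ everywhere.

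Finally, $|g_t|\ge a$ outside the two transitions, and each transition is immediately preceded by at least $2n$ such rounds. At least half of the rounds in any initial segment thus have $g_t^2\ge4\epsilon^2$. ∎

### 5.4 Proof of Theorem 4

Theorem 2 with $q=\infty$ gives $T=\Omega(N(\kappa+p))$. Put $\mu=50\epsilon^2/\sigma^2$. For large $C$, we have $\mu\le1$, $N\ge8\kappa$, and $T\ge14/\mu$. Let
$$n_0=\Bigl\lfloor\Bigl(\frac{p^2}{2C_1\mu}\Bigr)^{1/3}\Bigr\rfloor,\qquad\text{so that}\qquad n_0+1=\Omega\bigl((p\kappa)^{2/3}\bigr).$$
If $n_0<\max\{p,\kappa\}$, there is nothing more to prove. Assume otherwise. Then $n_0\le n_0^3/p^2\le1/\mu$. We claim that $h=L\eta<1/n_0$. If not, then $h\ge\mu$, and one of three cases applies.

*Case 1: $h\ge2\pi$.* Use exact gradients, no delays, and
$$f(x)=-\frac{2\epsilon}\vartheta\sin(\vartheta x),\qquad \vartheta=\frac{\pi\lfloor h/(2\pi)\rfloor}{\epsilon\eta}.$$
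The smoothness constant $2\epsilon\vartheta$ lies in $[L/2,L]$, and the gap is at most $8\epsilon^2/L\le\Delta_f$. The iterates are $x_t=2\epsilon\eta t$, and all have $f'(x_t)=-2\epsilon$. This contradicts (1).

*Case 2: $\alpha\ge\mu$.* Use no delays and $f(x;\xi)=\mu x^2/(2\eta)+\xi x$, with $\xi$ uniform on $\{\pm\sigma\}$. This function is $L$-smooth because $\mu\le h$. With $e_t=v_t-g_t$,
$$e_{t+1}=(1-\alpha)e_t+\alpha\xi_t,\qquad g_{t+1}=(1-\mu)g_t-\mu e_t.$$
The coefficient of $\xi_j$ in $g_t$ is $-\Pr(Y=t-j-2)$. Here $Y$ is the sum of independent geometric variables on $\{0,1,\dots\}$ with success probabilities $\alpha$ and $\mu$.

Since $\mathbb EY\le2/\mu$, at least half of its mass lies on the at most $5/\mu$ nonnegative integers below $4/\mu$. Independence of the samples and Cauchy–Schwarz give
$$\mathbb Eg_t^2\ge\frac{\sigma^2\mu}{20}=\frac52\epsilon^2\qquad\text{for }t\ge6/\mu.$$
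This covers at least half of the rounds and contradicts (1).

*Case 3: $h<2\pi$ and $\alpha<\mu$.* Apply Lemma 5 with $n=\lceil1/h\rceil\le n_0$ and with $p'=\min\{p,n\}$ in place of $p$. Since $n/p'\le n_0/p$,
$$\bar P=C_1n\Bigl(\frac n{p'}\Bigr)^2\le\frac n{2\mu n_0}.$$
Hence $\alpha\bar P\le1/2$. Using $hn<8$ and $n_0\ge\kappa$, the gap is at most
$$4\eta\epsilon^2\bar P\le\frac{2hn\epsilon^2}{L\mu n_0}\le\frac{\sigma^2}{L\kappa}\le\frac{\kappa\epsilon^2}L\le\Delta_f.$$
The instance is admissible, and Lemma 5 contradicts (1).

This proves $h<1/n_0$. Finally, use exact gradients, no delays, and
$$f'(x)=\min\Bigl\{0,\,-2\epsilon+L\Bigl(x-\frac{\Delta_f}{4\epsilon}\Bigr)_+\Bigr\}.$$
The gap is $\Delta_f/2+2\epsilon^2/L\le\Delta_f$. Until the iterates pass $\Delta_f/(4\epsilon)$, they have gradient $-2\epsilon$ and advance by $2\epsilon\eta$ per round. Thus (1) requires
$$T\ge\frac N{8h}>\frac{Nn_0}8=\Omega\bigl(N(p\kappa)^{2/3}\bigr).\qquad∎$$

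**Interpretation.** Fix positive $L,\Delta_f,\sigma$, and let $p=\Theta(1/\epsilon)$. With sample-dependent arrivals, the optimal complexity is $\Theta(\epsilon^{-4})$ under average smoothness and $\Theta(\epsilon^{-3})$ under individual smoothness. With presampled arrivals, the earlier bound for the ordered method is $O(\epsilon^{-7/2})$, and its exact order under the best constant parameters is $\Theta(\epsilon^{-10/3})$. Retuning that method therefore cannot reach the rate of Algorithm 1, even for individually smooth instances and schedules fixed in advance.

## References

- Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.
- Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.
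- A. Cohen, A. Daniely, Y. Drori, T. Koren, and M. Schain. Asynchronous stochastic optimization robust to arbitrary delays. arXiv:2106.11879, 2021.
- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- T. Dahan, R. Reshef, S. Goldstein, and K. Y. Levy. Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum. arXiv:2605.02043, 2026.
- C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- W. Jiang, D. Yu, and Z. Li. Variance reduction with delayed feedback for non-convex optimization. arXiv:2610.28510, 2026.
- S. Khirirat, E. Gorbunov, S. Horváth, R. Islamov, F. Karray, and P. Richtárik. Clip21: Error feedback for gradient clipping. arXiv preprint, 2023.
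- A. Koloskova, S. U. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*, 2022.
- Z. Liu, J. Zhang, and Z. Zhou. Breaking the lower bound with (little) structure: Acceleration in non-convex stochastic optimization with heavy-tailed noise. *COLT*, 2023.
- Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- C.-W. Shi, Y.-R. Yang, and W.-J. Li. Ordered momentum for asynchronous SGD. arXiv:2407.19234, 2024.
- Z. Tovmasyan, A. Maranjyan, and P. Richtárik. Rennala MVR: Improved time complexity for parallel stochastic optimization via momentum-based variance reduction. arXiv:2605.08871, 2026.
- B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222, 2018.
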